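# The Cramér–Rao Gap for the Average Derivative: a sharp central limit theorem in Fisher information for log-concave designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The efficient variance of an average derivative contains the Fisher information of the regressors, where the least squares variance contains the inverse of their covariance. We find the size of this gap when the regression depends on $k$ linear indices of $l$ regressors. The regressors may have any log-concave density, including one that jumps at the boundary of its support.

After standardisation, and on average over a uniformly chosen index space, the Fisher information of the indices exceeds its Cramér–Rao bound by at most $Ck^3/l^2$ for all $k\le\min(l/2,\,l-3)$. The constant is universal and the order is attained. The mean information is finite for every such design exactly when $k\le l-3$. This strengthens the central limit theorem for convex bodies to Fisher information, with the optimal rate.

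Suppose also that the support is compact, the link is smooth, the errors are homoskedastic and the index space is given. Then, for most index spaces of dimension $k=o(l^{2/3})$, a direct estimator of the average derivative is root-$T$ normal, and the noise part of its variance is $1+o(1)$ times that of least squares on the indices.

JEL codes: C13, C14
Keywords: Average derivative, Index model, Fisher information, Log-concave density, Random projection

# 1 Introduction

Consider independent and identically distributed observations from

$$Y_t=m(\mathbf X_t)+u_t,\qquad E(u_t|\mathbf X_t)=0,\qquad E(u_t^2|\mathbf X_t)=\sigma_u^2,\qquad t=1,\dots,T, \tag{1}$$

where $\mathbf X$ has density $f$ on $\mathbb R^l$ and covariance $\Sigma$. The average derivative is $\delta=E(Dm(\mathbf X))$, with $D$ the gradient. When $f$ is smooth and vanishes at the boundary, the efficient variance for estimating $\delta$ is

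$$Var(Dm(\mathbf X))+\sigma_u^2E(\mathcal L\mathcal L'),\qquad \mathcal L=-Df/f \tag{2}$$

(Härdle and Stoker 1989, Newey and Stoker 1993). Banerjee (2002) sought an estimator that needs no smoothness of $f$ and has the smaller variance

$$Var(Dm(\mathbf X))+\sigma_u^2\Sigma^{-1}. \tag{3}$$

Such an estimator would lose nothing against least squares when $m$ is linear.

His Theorem 1 asserts (3) for an average of least squares slopes over bins of width $h$, but this cannot hold in general. The proof takes the covariance within a bin to be $\Sigma$, whereas it is $O(h^2)$. Moreover, for $X$ uniform on $[0,1]$ we have $\delta=m(1)-m(0)$, which admits no root-$T$ rate over smooth $m$ (see also Yu 2014). We make no use of that theorem. We take up the question it leaves behind: when can (3) be approached, and how closely?

The main use of average derivatives is in index models. For an $l\times k$ matrix $B$ of rank $k$ we consider

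$$\text{Model I: } m(\mathbf x)=G(B'\mathbf x),\qquad\qquad \text{Model II: } m(\mathbf x)=b'\mathbf x+G(B'\mathbf x).$$

The second model contains every linear regression. In both, the relevant Fisher information is that of the indices $B'\mathbf X$, and it can be finite when that of $\mathbf X$ is infinite.

Our main result, Theorem 2, bounds the mean excess of this information over its Cramér–Rao bound for every log-concave design. This class includes the uniform distribution on any convex body. For $k\le\min(l/2,l-3)$ the bound is $Ck^3/l^2$, and Theorem 3 shows that the order is exact. Hence, uniformly over these designs, the mean total gap vanishes exactly when $k=o(l^{2/3})$, and the mean gap per index vanishes exactly when $k=o(l)$.

# 2 Method of Estimation

Härdle and Stoker (1989) estimate $\mathcal L$ by kernels and average $\hat{\mathcal L}Y$. Direct methods, including Banerjee's, average the slopes of a fitted regression. We use a direct method with a lightly penalised fit. Its implicit weights are a penalised score estimate in the manner of Cox (1985), and their analysis follows the idea of minimax linear weights in Hirshberg and Wager (2021). Its role here is to show that the variances we study are attained.

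The matrix $B$ is taken as given. Fix an integer $p>k/2+1$ and let $H^p$ be the Sobolev space of order $p$ on $\mathbb R^k$.

**Definition 1** *Let $\hat m(\mathbf x)=\hat b'\mathbf x+\hat G(B'\mathbf x)$ minimise*

$$\sum_{t=1}^T\{Y_t-b'\mathbf X_t-G(B'\mathbf X_t)\}^2+|b|^2+\|G\|_{H^p}^2,$$

*with $b=0$ in Model I. The estimator is $\hat\delta=T^{-1}\sum_tD\hat m(\mathbf X_t)$.*

To describe its variance, put $Z=\Sigma^{-1/2}(\mathbf X-E\mathbf X)$. This vector is *isotropic*, meaning that it has mean zero and identity covariance. The *index space* is the column space of $\Sigma^{1/2}B$. Let the columns of $O$ be an orthonormal basis of it. Then $W=O'Z$ is an invertible affine function of $B'\mathbf X$.

If $W$ has density $g$, its Fisher information is $I(W)=4\int|D\sqrt g|^2$ when $\sqrt g\in H^1$, and $I(W)=\infty$ otherwise. In the first case we write $\mathcal L_W=-Dg(W)/g(W)$.

**Definition 2** *The Cramér–Rao gap $J$ and the design nonlinearity $N$ of an index space are*

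$$J=I(W)-k,\qquad N=E\,|E(Z|W)-OW|^2 .$$

When $J$ is finite it equals $E|\mathcal L_W-W|^2$, the Fisher information distance from $W$ to the standard normal law. Both $J$ and $N$ vanish for normal regressors. We write $\mathbb E$ for the average over a uniformly distributed index space, with the design held fixed.

# 3 Distributional properties and comparison with least squares

## 3.1 Large Sample Results

We use the following assumptions.

A1 The density $f$ is log-concave.

A2 The support of $f$ is compact.

A3 The data follow (1) and Model I or II, and $G$ has $p$ continuous derivatives.

Assumption A1 allows dependent regressors and a density that jumps at the boundary, so (2) may be infinite. Assumptions A2 and A3 concern only the statements about the regression. All proofs are in the Appendix.

**Theorem 1** *Assume A1 to A3 and $J<\infty$. As $T\to\infty$ with $k$ and $l$ fixed,*

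$$\sqrt T(\hat\delta-\delta)\xrightarrow{D}\mathcal N(0,V),\qquad V=Var(Dm(\mathbf X))+\sigma_u^2\,\Sigma^{-1/2}\Omega\,\Sigma^{-1/2},$$

*where $\Omega$ does not depend on $b$ or $G$.*

*In Model I, $\Omega-OO'$ is positive semi-definite with trace $J$.*

*In Model II, $\Omega-\mathrm{Id}$ is positive semi-definite. Its trace is at least $J+N$, and at most $(J+N)/(1-N)$ when $N<1$.*

*With normal errors and the design density left unrestricted, $V$ is the efficiency bound of the model.*

Formula (3) corresponds to $\Omega=\mathrm{Id}$, and least squares on the indices corresponds to $\Omega=OO'$. The cost of leaving $G$ free is therefore governed by $J$ and $N$.

## 3.2 Large Dimension Results

**Theorem 2** *There is a universal constant $C$ such that, under A1 alone and for all $1\le k\le l-3$,*

$$\mathbb E\,J\le C^{\,l/(l-k)}\,\frac{k^3}{l^2},\qquad\qquad \mathbb E\,N\le C\,\frac{k^2}{l}.$$

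*In particular $\mathbb EJ\le C^2k^3/l^2$ for $k\le\min(l/2,\,l-3)$.*

**Theorem 3** *(a) If the regressors are independent with density $2x$ on $[0,1]$, then $\mathbb EJ\ge c\,k^3/l^2$ for all $1\le k\le l$, with $c>0$ universal.*

*(b) If $\mathbf X$ is uniform on a ball and $k\ge l-2$, then $J=\infty$ for every index space.*

So the order $k^3/l^2$ and the restriction $k\le l-3$ are both sharp. We do not claim that the factor $C^{l/(l-k)}$ is sharp as $k/l\to1$. Averaging over index spaces cannot be avoided, since $J=\infty$ for a coordinate axis of a cube.

**Corollary** *Assume A1 to A3, $k\le\min(l/2,l-3)$ and $0<\varepsilon\le1$.*

*(a) Outside a set of index spaces of probability at most $Ck^3/(\varepsilon l^2)$ in Model I, or $Ck^2/(\varepsilon l)$ in Model II, every regression function in the model satisfies*

$$V\le Var(Dm(\mathbf X))+(1+\varepsilon)\,\sigma_u^2\Sigma^{-1}.$$

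*(b) Outside a set of index spaces of probability at most $Ck^2/(\varepsilon l)$, the population least squares slope $b_{LS}=\Sigma^{-1}Cov(\mathbf X,Y)$ satisfies, for every $b$ and $G$,*

$$(b_{LS}-\delta)'\Sigma\,(b_{LS}-\delta)\le\varepsilon\,Var(G(B'\mathbf X)).$$

Part (a) is a valid form of (3). Part (b) needs no knowledge of $B$. It is a quantitative version of the identity $b_{LS}=\delta$ for normal regressors (Stoker 1986).

## 3.3 Comparisons with earlier results

Diaconis and Freedman (1984) showed that typical low-dimensional projections are nearly normal, and Hall and Li (1993) showed that regressions on them are nearly linear. For log-concave laws, Klartag (2007a, b) proved approximate normality in total variation for $k$ up to a small power of $l$. Eldan and Klartag (2008) obtained pointwise estimates of the density. For $k=1$, Bobkov, Chistyakov and Götze (2020) bound the mean Kolmogorov distance by a multiple of $(\log l)/l$ under a Poincaré inequality. Reeves (2017) bounds relative entropy after adding normal noise.

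None of these distances controls Fisher information, or even shows that it is finite. Limit theorems in Fisher information are known for sums of independent variables (Johnson and Barron 2004, Artstein et al. 2004, Bobkov, Chistyakov and Götze 2014). Goldfeld et al. (2022) bound the information of a random projection by data processing, which gives nothing when $I(Z)=\infty$.

To our knowledge, Theorem 2 is the first limit theorem in Fisher information for projections of general convex bodies. By the logarithmic Sobolev and Pinsker inequalities it also controls the weaker distances. For $k=1$ and $l\ge4$ it gives $\mathbb E\int|g'-\varphi'|\le C/l$, where $\varphi$ is the normal density, through the inequality $\int|g'-\varphi'|\le4\sqrt J$ of Bobkov, Chistyakov and Götze (2014).

The proof rests on the theorems of Guan (2024) and Klartag and Lehec (2025a, b). It also borrows two devices.

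- Second moments are computed from two independent copies of the design, as in Diaconis and Freedman (1984) and Hall and Li (1993).
- Indices are revealed one at a time and traded against a Gaussian observation, as in work on random linear estimation with independent coordinates (Reeves and Pfister 2019, Barbier and Macris 2019).

The main new ingredients are Lemmas 2, 3 and 5. They reverse the Cramér–Rao and logarithmic Sobolev inequalities on average over directions.

# 4 Conclusion

For log-concave designs and typical indices, a small Cramér–Rao gap requires no differentiability or boundary condition on the density. In the worst case the mean gap has exact order $k^3/l^2$ throughout $k\le\min(l/2,l-3)$. The least squares variance proposed by Banerjee is therefore nearly attained in index models with many regressors.

The estimator treats the index space as given, and its limit law lets $T$ grow with $k$ and $l$ fixed. The bounds on the gap are non-asymptotic.

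## References

Artstein, S., K. Ball, F. Barthe and A. Naor, 2004, On the rate of convergence in the entropic central limit theorem, Probability Theory and Related Fields, Vol 129.

Banerjee, A.N., 2002, A Method of Estimating the Average Derivative, the multivariate case, University of Southampton Discussion Paper 0215.

Barbier, J. and N. Macris, 2019, The adaptive interpolation method, Probability Theory and Related Fields, Vol 174.

Bobkov, S.G., G.P. Chistyakov and F. Götze, 2014, Fisher information and the central limit theorem, Probability Theory and Related Fields, Vol 159 (arXiv:1204.6650).

Bobkov, S.G., G.P. Chistyakov and F. Götze, 2020, Poincaré inequalities and normal approximation for weighted sums, Electronic Journal of Probability, Vol 25.

Carbery, A. and J. Wright, 2001, Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$, Mathematical Research Letters, Vol 8.

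Cox, D.D., 1985, A penalty method for nonparametric estimation of the logarithmic derivative of a density function, Annals of the Institute of Statistical Mathematics, Vol 37.

Diaconis, P. and D. Freedman, 1984, Asymptotics of graphical projection pursuit, Annals of Statistics, Vol 12.

Eldan, R., 2013, Thin shell implies spectral gap up to polylog via a stochastic localization scheme, Geometric and Functional Analysis, Vol 23.

Eldan, R. and B. Klartag, 2008, Pointwise estimates for marginals of convex bodies, Journal of Functional Analysis, Vol 254.

Glaeser, G., 1963, Racine carrée d'une fonction différentiable, Annales de l'Institut Fourier, Vol 13.

Goldfeld, Z., K. Greenewald, T. Nuradha and G. Reeves, 2022, k-Sliced mutual information: a quantitative study of scalability with dimension, arXiv:2206.08526.

Guan, Q., 2024, A note on Bourgain's slicing problem, arXiv:2412.09075.

Guo, D., S. Shamai and S. Verdú, 2005, Mutual information and minimum mean-square error in Gaussian channels, IEEE Transactions on Information Theory, Vol 51.

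Hall, P. and K.-C. Li, 1993, On almost linearity of low dimensional projections from high dimensional data, Annals of Statistics, Vol 21.

Härdle, W. and T.M. Stoker, 1989, Investigating smooth multiple regression by the method of average derivatives, Journal of the American Statistical Association, Vol 84.

Hirshberg, D.A. and S. Wager, 2021, Augmented minimax linear estimation, Annals of Statistics, Vol 49.

Johnson, O. and A. Barron, 2004, Fisher information inequalities and the central limit theorem, Probability Theory and Related Fields, Vol 129.

Klartag, B., 2007a, A central limit theorem for convex sets, Inventiones Mathematicae, Vol 168.

Klartag, B., 2007b, Power-law estimates for the central limit theorem for convex sets, Journal of Functional Analysis, Vol 245.

Klartag, B. and J. Lehec, 2025a, Affirmative resolution of Bourgain's slicing problem using Guan's bound, Geometric and Functional Analysis (arXiv:2412.15044).

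Klartag, B. and J. Lehec, 2025b, Thin-shell bounds via parallel coupling, arXiv:2507.15495.

Newey, W.K. and T.M. Stoker, 1993, Efficiency of weighted average derivative estimators and index models, Econometrica, Vol 61.

Reeves, G., 2017, Conditional central limit theorems for Gaussian projections, IEEE International Symposium on Information Theory.

Reeves, G. and H.D. Pfister, 2019, The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact, IEEE Transactions on Information Theory, Vol 65.

Stoker, T.M., 1986, Consistent estimation of scaled coefficients, Econometrica, Vol 54.

Yu, P., 2014, A note on average derivative estimation, working paper, University of Auckland.

# Appendix

The letters $c$ and $C$ denote positive universal constants that may change from line to line. For matrices and tensors, $\|\cdot\|$ is the Hilbert–Schmidt norm. We write $E_v$ for the average over the unit sphere and $\mathsf h$ for differential entropy. Marginals and affine sections of log-concave densities are log-concave.

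We quote five results. In F1 to F3, $Z$ is isotropic and log-concave in $\mathbb R^n$. In F3 and F4, $Z$ is bounded, $\beta$ is an independent Brownian motion, $\Theta_\tau=\tau Z+\beta_\tau$, and $A_\tau=Cov(Z|\Theta_\tau)$.

**F1** (thin-shell and $H^{-1}$ bounds, Klartag and Lehec 2025b). We have $Var|Z|^2\le Cn$. There are also numbers $c_i$ with $\sum_ic_i^2\le Cn$ such that $E(Z_i\psi(Z))\le c_i(E|D\psi(Z)|^2)^{1/2}$ for all smooth square-integrable $\psi$.

**F2** (slicing theorem, Klartag and Lehec 2025a). The density of $Z$ is at most $C^n$.

**F3** (Guan 2024, in the form given by Klartag and Lehec 2025b). The expected number of eigenvalues of $A_\tau$ that are at least 3 is at most $Cn\exp(-c\tau^{-c})$.

**F4** (stochastic localisation, Eldan 2013). Let $\mathcal M_\tau$ be the third central moment tensor of $Z$ given $\Theta_\tau$. For a Brownian motion $\tilde\beta$,

$$dE(\psi(Z)|\Theta_\tau)=Cov(Z,\psi(Z)|\Theta_\tau)'d\tilde\beta_\tau,\qquad dA_\tau=\mathcal M_\tau\,d\tilde\beta_\tau-A_\tau^2\,d\tau .$$

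The mutual information of $Z$ and $\Theta_\tau$ has derivative $\frac12E\,\mathrm{tr}A_\tau$ (Guo, Shamai and Verdú 2005). For log-concave $Z$, the Brascamp–Lieb inequality shows that the conditional law has Poincaré constant at most $1/\tau$. In particular $A_\tau\le\mathrm{Id}/\tau$.

**F5** (Carbery and Wright 2001). A polynomial $Q$ of degree at most two in a log-concave vector satisfies $\|Q\|_{L^q}\le C_q\|Q\|_{L^1}$ for each $q<\infty$.

The first lemma is a routine consequence of F1.

**Lemma 1** *If $\xi$ is centred and log-concave with covariance $A$, then*

$$Var|\xi|^2\le C\|A\|_{op}\,\mathrm{tr}A,\qquad \|E\xi^{\otimes3}\|^2\le C\|A\|_{op}^2\,\mathrm{tr}A .$$

**Proof of Lemma 1:** For isotropic $Z$ in $\mathbb R^n$ put $\mathcal M_i=E(Z_iZZ')$. By F1,

$$\|\mathcal M_i\|^2=E(Z_i\,Z'\mathcal M_iZ)\le2c_i\|\mathcal M_i\| .$$

Hence $\|EZ^{\otimes3}\|^2\le Cn$.

In general write $\xi=A^{1/2}Z$. Let $\Pi_y$ project on the eigenvectors of $A$ with eigenvalue above $y$, and let $n_y$ be its rank. Then $n_y\le\mathrm{tr}A/y$ and $\int n_y\,dy=\mathrm{tr}A$. Since $|\xi|^2=\int_0^{\|A\|_{op}}|\Pi_yZ|^2dy$, its standard deviation is at most $C\int_0^{\|A\|_{op}}\sqrt{n_y}\,dy$. This gives the first bound.

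In an eigenbasis, $\lambda_i\lambda_j\lambda_r\le\|A\|_{op}^2\min(\lambda_i,\lambda_j,\lambda_r)$. Therefore

$$\|E\xi^{\otimes3}\|^2\le\|A\|_{op}^2\int\|E(\Pi_yZ)^{\otimes3}\|^2dy\le C\|A\|_{op}^2\int n_y\,dy.\qquad\blacksquare$$

**Lemma 2** *Let $\xi$ be log-concave in $\mathbb R^n$, $n\ge4$, with covariance $A$ and density at most $M$. Then*

$$E_v\,I(v'\xi)^2\le C(\det A)^{-2/n}\le CM^{4/n}.$$

**Proof of Lemma 2:** First let $n=4$ and let $\xi$ be isotropic with density $f$. Then $f(x)\le Ce^{-c|x|}$, and $f$ is unimodal on every line. It follows that $\|f(\cdot+z)-f\|_{L^1}\le C\min(|z|,1)$. The same bound holds for the squared $L^2$ norm, since $f$ is bounded. By Plancherel's theorem,

$$\int|\omega|^{1/2}|\hat f(\omega)|^2d\omega=c\int\|f(\cdot+z)-f\|_{L^2}^2\,|z|^{-9/2}dz\le C .$$

The density $g$ of $v'\xi$ has $\hat g(y)=\hat f(yv)$. Polar coordinates thus give $E_v\int|y|^{7/2}|\hat g(y)|^2dy\le C$.

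Let $H$ be the Hölder constant of $g'$ with exponent $1/8$. Then $H\le C\int|y|^{9/8}|\hat g|$, so $E_vH^2\le C$ by the Cauchy–Schwarz inequality.

Since $g\ge0$, we have $0\le g(w)-|g'(w)|y+Hy^{9/8}$ for all $y>0$. Hence $|g'|\le2H^{8/9}g^{1/9}$. The density $g$ is unimodal and at most 1, so

$$I(v'\xi)\le2H^{8/9}\int|g'|g^{-8/9}\le36H^{8/9}.$$

Thus $E_vI(v'\xi)^2\le C$ in the isotropic case.

If $F\ge0$ is homogeneous of degree $-n$ on $\mathbb R^n$, then $E_vF(A^{1/2}v)=(\det A)^{-1/2}E_vF(v)$. The function $v\mapsto I(v'\xi)^2$ has degree $-4$. So for $n=4$ and any $A$,

$$E_vI(v'\xi)^2\le C(\det A)^{-1/2}=C\,E_v(v'Av)^{-2}.$$

For $n>4$, choose a uniform four-dimensional subspace and then a uniform $v$ in it. This yields the same inequality between the outer terms. By Jensen's inequality and homogeneity,

$$E_v(v'Av)^{-2}\le\{E_v(v'Av)^{-n/2}\}^{4/n}=(\det A)^{-2/n}.$$

Finally, $-\log M\le\mathsf h(\xi)\le\frac12\log\{(2\pi e)^n\det A\}$. $\blacksquare$

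**Lemma 3** *Let $n\ge240$ and $L\ge1$. Let $\xi$ be centred and log-concave in $\mathbb R^n$, with density at most $L^n$ and covariance $A$ of trace $n$. Put $\epsilon^2=(1+\|A-\mathrm{Id}\|)/n$. Then*

$$E_vI(v'\xi)-1\le C_L\,\epsilon^4,\qquad E_v\,Var\{E(\psi(\xi)|v'\xi)\}\le C_L\,\epsilon^2\,\|\psi(\xi)\|_{L^4}^2$$

*for every $\psi$ with a finite fourth moment.*

**Proof of Lemma 3:** In this proof constants may depend on $L$. Note that $\|A\|_{op}/n\le\epsilon^2\le2$.

*Step 1: two copies.* Let $\xi_1,\xi_2$ be independent, each either distributed as $\xi$ or standard normal. Call their covariances $A_1,A_2$. Put

$$r_i=\frac{|\xi_i|^2}n-1,\qquad\rho=\frac{\xi_1'\xi_2}n,\qquad\Gamma=\begin{pmatrix}1+r_1&\rho\\ \rho&1+r_2\end{pmatrix}.$$

We have $E\rho^2=\mathrm{tr}(A_1A_2)/n^2\le\epsilon^2$. By Lemma 1 and F5, $\|\Gamma-\mathrm{Id}\|$ has $L^q$ norm at most $C_q\epsilon$ for every $q$.

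Suppose the least eigenvalue of $\Gamma$ is at most $y^2\le1$. Then $\xi_1$ lies within $y\sqrt{2n}$ of the segment $[-\xi_2,\xi_2]$, or the same holds with the roles exchanged. That neighbourhood is covered by at most $2+|\xi_2|/(y\sqrt n)$ balls of radius $3y\sqrt n$, each of probability at most $(Cy)^n$. The event therefore has probability at most $Cy^{-1}(Cy)^n$. It follows that $E\|\Gamma^{-1}\|^{16}\le C$.

Given $\xi_1,\xi_2$ and with $v$ uniform, the pair $(v'\xi_1,v'\xi_2)$ has density

$$p_\Gamma(x)=\frac{n-2}{2\pi n}(\det\Gamma)^{-1/2}\Big(1-\frac{x'\Gamma^{-1}x}n\Big)_+^{(n-4)/2}.$$

The derivatives of $y\mapsto(1-y/n)_+^{(n-4)/2}$ up to order 10 are at most $e^{-0.45y}$ in absolute value. So for $0\le j\le3$ and every $\Gamma$,

$$|\partial_1^j\partial_2^jp_\Gamma(x)|\le C(1+\|\Gamma^{-1}\|)^4(1+\|\Gamma\|)^4(1+|x|)^{-8}. \tag{4}$$

Put $q_j(\Gamma,w)=\partial_1^j\partial_2^jp_\Gamma(w,w)$. On the set $\|\Gamma-\mathrm{Id}\|\le0.1$, the function $q_j$ and its $\Gamma$-derivatives up to order four are bounded by $Ce^{-0.8w^2}$.

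Expand $q_j$ about $\Gamma=\mathrm{Id}$ to degree $d\in\{1,3\}$. On that set use Taylor's theorem, and off it use (4) and Hölder's inequality. The remainder has $L^2$ norm at most

$$C\epsilon^{d+1}e^{-0.8w^2}+C\epsilon^{12}(1+|w|)^{-8}. \tag{5}$$

*Step 2: cancellation.* Let $g$ be the density of $v'\xi$ and put $\chi=g-\varphi$. For almost every $v$ we have $\chi\in H^3$, and for almost every $w$,

$$E_v\,\chi^{(j)}(w)^2=\sum\pm E\,q_j(\Gamma,w). \tag{6}$$

The sum runs over the four choices of laws for $(\xi_1,\xi_2)$, with a minus sign for the two mixed choices. To justify (6), mollify $\chi$ and apply Fubini's theorem. By (4), $E\,\partial_1^j\partial_2^jp_\Gamma(x)$ is continuous and $O((1+|x|)^{-8})$. So the mollified derivatives are Cauchy in $L^2(dv\,dw)$, and we may pass to the limit.

Insert the cubic Taylor polynomial in (6). Monomials that involve at most one of the two vectors cancel in the signed sum. The monomials $r_1r_2$, $r_1^2r_2$, $r_1r_2^2$, $\rho$, $\rho r_i$ and $\rho r_i^2$ have mean zero. For the others, Lemma 1 gives

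$$\begin{aligned}
\sum\pm E\rho^2&=\|A-\mathrm{Id}\|^2/n^2\le\epsilon^4,\\
|E\rho r_1r_2|&\le|E\xi_1r_1|\,|E\xi_2r_2|/n\le C\epsilon^2\|A\|_{op}/n\le C\epsilon^4,\\
|E\rho^2r_1|&=|Cov(|A_2^{1/2}\xi_1|^2,r_1)|/n^2\le C\epsilon\,(\|A\|_{op}/n)^{3/2}\le C\epsilon^4,\\
|E\rho^3|&\le\|E\xi_1^{\otimes3}\|\,\|E\xi_2^{\otimes3}\|/n^3\le C\epsilon^4 .
\end{aligned}$$

The term $\rho^2r_2$ is symmetric to $\rho^2r_1$. Hence (6) is bounded by (5) with $d=3$.

For an integer $i$, let $R_i$ be the $C^2$ norm of $\chi$ on $[i-2,i+2]$. Sobolev's inequality gives

$$E_vR_i^2\le C\epsilon^4e^{-0.7i^2}+C\epsilon^{12}(1+|i|)^{-8}. \tag{7}$$

*Step 3: division by the density.* Let $\phi\ge0$ have $C^2$ norm $R$ on $[i-2,i+2]$, and let $|w-i|\le1/2$. A Taylor step $-\phi'(w)/R$ from $w$ shows that $\phi'(w)^2\le2R\phi(w)$. This is the inequality of Glaeser (1963).

If $\phi-1$ has $C^2$ norm $R^*$ on the same interval, it follows that $\phi'(w)^2/\phi(w)\le12R^{*2}$. Indeed, when $R^*\le1/2$ we have $\phi\ge1/2$, and otherwise $2(1+R^*)\le12R^{*2}$.

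Apply the second inequality to $\phi=g/\varphi$ and the first to $\phi=g$. For $|w-i|\le1/2$ we obtain

$$\frac{(g'+wg)^2}{g}\le C\min\big\{e^{0.6i^2}R_i^2,\ (1+i^2)(R_i+e^{-0.35i^2})\big\}. \tag{8}$$

Define $w_0\ge0$ by $e^{-0.3w_0^2}=\epsilon^4/4$. By (7),

$$E_v\sum_{|i|\le w_0}e^{0.6i^2}R_i^2+E_v\sum_{|i|>w_0}(1+i^2)(R_i+e^{-0.35i^2})\le C\epsilon^4. \tag{9}$$

The left side of (8) integrates to $I(v'\xi)-2+v'Av$, and $E_v\,v'Av=1$. This proves the first claim.

*Step 4: conditional means.* We may assume $E\psi(\xi)=0$ and $\|\psi(\xi)\|_{L^4}=1$. Put $\kappa(w)=g(w)E(\psi(\xi)|v'\xi=w)$. As in (6), with both copies distributed as $\xi$,

$$E_v\kappa(w)^2=E\{\psi(\xi_1)\psi(\xi_2)q_0(\Gamma,w)\}.$$

In the linear Taylor polynomial only $\rho$ contributes, and

$$E\{\psi(\xi_1)\psi(\xi_2)\rho\}=|E\,\xi\psi(\xi)|^2/n\le\epsilon^2 .$$

So $E_v\kappa(w)^2$ is bounded by (5) with $d=1$.

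Let $\mathcal A_v$ be the set of $w$ with $g(w)\ge\varphi(w)/2$ that lie within $1/2$ of an integer $|i|\le w_0$. Then $E_v\int_{\mathcal A_v}\kappa^2/g\le C\epsilon^2$.

Where $g<\varphi/2$ we have $g\le2\chi^2/\varphi$. Hence (9) gives $E_v\Pr(v'\xi\notin\mathcal A_v)\le C\epsilon^4$. By the Cauchy–Schwarz inequality, the complement of $\mathcal A_v$ contributes at most $C\epsilon^2$ to $E_v\int\kappa^2/g$. $\blacksquare$

**Notation for Lemmas 4 to 6.** Let $Z$ be bounded, isotropic and log-concave in $\mathbb R^l$. Let $v_1,\dots,v_l$ be a uniform orthonormal basis, independent of $(Z,\beta)$, and put $W_i=v_i'Z$. Expectations now include the basis. For $0\le k<l$ and $0\le\tau\le1$ set

$$\mathcal F=\mathcal F_{k,\tau}=\sigma(v_1,\dots,v_k,W_1,\dots,W_k,\Theta_\tau),\qquad n=l-k .$$

Let $P$ project on the orthogonal complement of $v_1,\dots,v_k$. Given $\mathcal F$, the vector $Z$ is log-concave on an $n$-dimensional affine subspace, and $v_{k+1}$ is independent of it and uniform on the unit sphere of the range of $P$.

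Write $\mu$ and $A$ for the conditional mean and covariance of $Z$, and $M$ for the supremum of its conditional density. The best linear predictor of $Z$ is $\bar\mu=(\mathrm{Id}-P)Z+P\Theta_\tau/(1+\tau)$. Put

$$s=(1+\tau)\,\mathrm{tr}A/n,\qquad \eta=\|A-P/(1+\tau)\| .$$

We use the following functions of $(k,\tau)$:

$$\nu=E|\mu-\bar\mu|^2,\qquad S=E\eta^2,\qquad U=Var\{E(|Z|^2\,|\mathcal F)\},\qquad \iota=\frac{E\,I(W_{k+1}|\mathcal F,v_{k+1})}{1+\tau}.$$

Here $I(\cdot|\cdot)$ is the Fisher information of the conditional law.

Finally, let $\Delta(k,\tau)\ge0$ be the amount by which the entropy of $(W_1,\dots,W_k,\Theta_\tau)$ given the basis falls short of its value for standard normal $Z$. At $\tau=0$ we omit $\Theta_\tau$.

Pythagoras' theorem gives $\nu=n/(1+\tau)-E\,\mathrm{tr}A$. Applying F4 conditionally on the first $k$ directions and indices gives

$$\partial_\tau\Delta=\nu/2,\qquad \partial_\tau\nu=S-2\nu/(1+\tau). \tag{10}$$

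The chain rule for entropy gives

$$\Delta(k+1,\tau)-\Delta(k,\tau)=\tfrac12\log\frac{2\pi e}{1+\tau}-\mathsf h(W_{k+1}|\mathcal F,v_{k+1}). \tag{11}$$

**Lemma 4** *We have $E\sqrt M\le C^l$. Consequently $\iota\le C^{l/n}$ whenever $n\ge4$.*

**Proof of Lemma 4:** Fix the basis and let $\pi$ be the density of $(W_1,\dots,W_k,\Theta_\tau/\sqrt\tau)$. Omit the last block if $\tau=0$, and put $\pi=1$ if also $k=0$. By Bayes' formula and F2, $M\le C^l/\pi$ at the observed point.

The density $\pi$ is log-concave in dimension at most $2l$. Integrating $\sqrt{\pi(x)\pi(x_0)}\le\pi((x+x_0)/2)$ over $x$ gives $\int\sqrt\pi\le4^l(\sup\pi)^{-1/2}$. Each coordinate has variance at most 2, so the normal bound on entropy gives $\sup\pi\ge c^l$. Thus

$$E\sqrt M\le C^l\int\sqrt\pi\le C^l .$$

By Lemma 2 and Jensen's inequality, $\iota\le C\,EM^{2/n}\le C(E\sqrt M)^{4/n}$. $\blacksquare$

**Lemma 5** *For $l\ge480$, $0\le k\le l/2$ and $0\le\tau\le1$, with right sides evaluated at $(k,\tau)$,*

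$$\iota-1\le C\big[\nu/l+l^{-2}+E\min\{1,\ (s-1)^2+\eta^2/l^2\}\big], \tag{12}$$

$$\Delta(k+1,\tau)-\Delta(k,\tau)\le C\big[\nu/l+\{S+U+(1+k+l\tau)^2\}/l^2\big], \tag{13}$$

$$U(k+1,\tau)-U(k,\tau)\le C(1+\sqrt S). \tag{14}$$

**Proof of Lemma 5:** Put $\psi=|Z|^2-l$. By F1 and F5, $\|\psi\|_{L^8}\le C\sqrt l$.

Let $\mathcal G=\{M\le L^n,\ \mathrm{tr}A\le2l\}$ for a large universal $L$. Since $\mathrm{tr}A\le l+E(\psi|\mathcal F)$, Lemma 4 and Markov's inequality give $\Pr(\mathcal G^c)\le Cl^{-4}$.

On $\mathcal G$ we have $c\le s\le8$ and $\eta\le Cl$. The lower bound on $s$ comes from $\mathrm{tr}A/n\ge(\det A)^{1/n}\ge cM^{-2/n}$. Lemma 3 therefore applies conditionally to $\xi=(Z-\mu)/\sqrt{\mathrm{tr}A/n}$. Its covariance is within $C\eta$ of the identity, because $\|(1+\tau)A-sP\|\le\|(1+\tau)A-P\|$. So on $\mathcal G$,

$$\frac{E_v\,I(v'Z|\mathcal F)}{1+\tau}-1\le(1-s)+\frac{(s-1)^2}s+C\,\frac{1+\eta^2}{l^2}.$$

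The conditional information has a bounded second moment by Lemmas 2 and 4, and $s$ has one by the bound on $\psi$. Both therefore contribute at most $Cl^{-2}$ on $\mathcal G^c$. Since $E(1-s)=(1+\tau)\nu/n$, we obtain (12).

Stam's inequality $\mathsf h\ge\frac12\log(2\pi e/I)$ and (11) bound the left side of (13) by $(\iota-1)/2$. Next,

$$n(s-1)=(1+\tau)\{E(\psi|\mathcal F)-|\mu|^2\}+k+l\tau,\qquad |\mu|^2\le2|\bar\mu|^2+2|\mu-\bar\mu|^2 .$$

Given the basis, $E|\bar\mu|^2\le k+l\tau$, so $E|\bar\mu|^4\le C(k+l\tau)^2$ by F5. Use $\min(1,y^2)\le y$ for the term in $|\mu-\bar\mu|^2$. This gives

$$E\min\{1,(s-1)^2\}\le C\big[\{U+(k+l\tau)^2\}/l^2+\nu/l\big].$$

With (12) this proves (13).

The left side of (14) equals $E\{E(\psi|\mathcal F_{k+1,\tau})-E(\psi|\mathcal F)\}^2$. By the second part of Lemma 3 it is at most

$$Cl^{-1}E\big[(1+\eta)\,E(\psi^4|\mathcal F)^{1/2}\big]+E(\psi^2;\mathcal G^c).$$

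The Cauchy–Schwarz inequality gives (14). $\blacksquare$

**Lemma 6** *For $0\le\tau\le1$ we have $\Delta(0,\tau)\le Cl\tau^3$ and $U(0,\tau)\le Cl\tau(1+\sqrt{l\tau})$.*

**Proof of Lemma 6:** Work in an eigenbasis of $A_\tau$. Consider first the entries of $\mathcal M_\tau$ whose three indices all have eigenvalue below 3. By Lemma 1, their squares sum to at most $Cl$.

Now take any slice $\mathcal M_i=E(\xi_i\xi\xi'|\Theta_\tau)$, where $\xi=Z-\mu$. The Cauchy–Schwarz inequality and the Poincaré inequality in F4 give

$$\|\mathcal M_i\|^2=E(\xi_i\,\xi'\mathcal M_i\xi\,|\Theta_\tau)\le2\tau^{-3/2}\|\mathcal M_i\| .$$

Hence, by F3,

$$E\|\mathcal M_\tau\|^2\le Cl+C\tau^{-3}\,l\exp(-c\tau^{-c})\le Cl .$$

Put $Q_\tau=A_\tau-\mathrm{Id}/(1+\tau)$. By Itô's formula, the drift of $\|Q_\tau\|^2$ is

$$\|\mathcal M_\tau\|^2-2\,\mathrm{tr}\{Q_\tau^2(A_\tau+\mathrm{Id}/(1+\tau))\}\le\|\mathcal M_\tau\|^2 .$$

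So $S(0,\tau)\le Cl\tau$. Since $\nu(0,0)=\Delta(0,0)=0$, integrating (10) twice gives the first claim.

For the second, F4 gives

$$\partial_\tau U(0,\tau)=E|Cov(Z,|Z|^2\,|\Theta_\tau)|^2\le E\{\|A_\tau\|_{op}Var(|Z|^2\,|\Theta_\tau)\}\le Cl\{1+\sqrt{S(0,\tau)}\}.\qquad\blacksquare$$

**Proof of Theorem 1:** Here the index space is fixed. Put $P=\mathrm{Id}-OO'$, $\zeta=E(PZ|W)$ and $r=O(\mathcal L_W-W)-\zeta$. Then $Er=0$, $E(rW')=0$ and $E|r|^2=J+N$.

*The matrix $\Omega$.* Let $\mathcal T$ be the space of functions $h=a(W)+b'Z$ with $a(W)\in L^2$, where $b=0$ in Model I and $b=Pb$ in Model II. Put $\lambda=\|E\zeta\zeta'\|_{op}$. Then $\lambda\le N$, and $\lambda<1$ because $Z$ has a density. Also

$$Eh^2\ge Ea^2-2|b|\sqrt{\lambda\,Ea^2}+|b|^2\ge(1-\lambda)\max(Ea^2,|b|^2). \tag{15}$$

So $\mathcal T$ is closed in $L^2$, and $h\mapsto O\,E(\mathcal L_Wa)+b$ is continuous on it. For continuously differentiable $a$, this map is the mean gradient of $h$ with respect to $Z$. Let $\alpha\in\mathcal T^l$ represent it, and put $\Omega=E\alpha\alpha'$.

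In Model I, $\alpha=O\mathcal L_W$. Hence $\Omega-OO'=O\,Var(\mathcal L_W-W)\,O'$, which has trace $J$.

In Model II, $E\{(\alpha-Z)h\}=E(ra)$ for all $h\in\mathcal T$. So $\alpha-Z$ is orthogonal to affine functions, $\Omega-\mathrm{Id}=Var(\alpha-Z)$, and $E(\alpha-Z|W)=r$. This gives the lower bound on the trace. Taking $h=\alpha_i-Z_i$ and using (15) gives $E(\alpha_i-Z_i)^2\le Er_i^2/(1-\lambda)$. Summing over $i$ gives the upper bound.

*The limit law.* Let $\mathcal H$ be the Hilbert space of functions allowed in Definition 1, restricted to the support of $f$. Its squared norm is the smallest penalty among representations. It embeds compactly in $C^1$, contains $m$, and is dense in $\mathcal T$.

Write $P_T$ for the sample mean and put $\langle h_1,h_2\rangle_T=P_Th_1h_2+T^{-1}\langle h_1,h_2\rangle_{\mathcal H}$. Fix a coordinate $i$ and let $\alpha^*=(\Sigma^{-1/2}\alpha)_i$, so that $E\,\partial_ih(\mathbf X)=E\alpha^*h$ on $\mathcal H$. Define $\hat\alpha\in\mathcal H$ by $\langle\hat\alpha,h\rangle_T=P_T\partial_ih$. The normal equations are $\langle\hat m,h\rangle_T=P_TYh$, so

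$$\hat\delta_i=P_T\hat\alpha Y=P_T\partial_im+P_T\hat\alpha u-T^{-1}\langle\hat\alpha,m\rangle_{\mathcal H}. \tag{16}$$

The functional $h\mapsto\sqrt TP_T(\partial_ih-\alpha^*h)$ is represented by a normalised sum $z_T$ of independent, identically distributed, centred, square-integrable elements of $\mathcal H$. Hence $z_T$ is tight.

Let $\mathcal B_T=\{h:T\|h\|_T^2\le1\}$. Almost surely, every sequence $h_T\in\mathcal B_T$ tends weakly to zero. Indeed it is bounded in $\mathcal H$, and any weak limit point is a uniform limit with zero mean square. So $\sup_{\mathcal B_T}|\langle z,h\rangle_{\mathcal H}|\to0$ uniformly for $z$ in compact sets. By tightness,

$$\sup_h|P_T(\partial_ih-\alpha^*h)|/\|h\|_T=o_p(1).$$

For each fixed $h_0\in\mathcal H$ it follows that $\|\hat\alpha-h_0\|_T\le\|\alpha^*-h_0\|_{L^2}+o_p(1)$. By density,

$$P_T(\hat\alpha-\alpha^*)^2+T^{-1}\|\hat\alpha\|_{\mathcal H}^2=o_p(1).$$

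Since $\hat\alpha$ depends only on the regressors, (16) becomes

$$\hat\delta-\delta=P_T\{Dm-\delta+\Sigma^{-1/2}\alpha u\}+o_p(T^{-1/2}).$$

The central limit theorem gives the stated law.

With normal errors, the scores of the model are $\phi(\mathbf X)+uh(\mathbf X)/\sigma_u^2$ with $E\phi=0$ and $h\in\mathcal H$. The corresponding derivative of $\delta$ is $E(\phi\,Dm)+E(Dh)$. The influence function above represents this derivative and lies in the closure of the scores, so it is efficient. $\blacksquare$

**Proof of Theorem 2:** We may assume that $Z$ is bounded. For the general case, condition $Z$ on large balls and standardise again. Fisher information is lower semi-continuous under weak convergence. So is $N$ along this sequence, being the supremum of $E\{2\phi(W)'(Z-OW)-|\phi(W)|^2\}$ over bounded continuous $\phi$. Fatou's lemma then transfers both bounds.

By Fubini's theorem, the Fisher information of a vector is the sum of the mean informations of each coordinate given the others. Exchangeability therefore gives

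$$\mathbb EJ=k\{\iota(k-1,0)-1\},\qquad\text{and also}\qquad\mathbb EN=\nu(k,0). \tag{17}$$

For $k\le l-3$, Lemma 4 gives $\mathbb EJ\le kC^{l/(l-k)}$, and trivially $\mathbb EN\le l$. This proves the theorem when $k\ge c_0l$, for any fixed $c_0>0$. It remains to treat $1\le k<c_0l$ with $c_0$ small, and then $l\ge480$.

*Step 1: trading indices for a Gaussian observation.* Fix an integer $1\le K\le l/2$. For $0\le x\le l$ and $0\le i\le K$ put

$$\Delta_i(x)=\Delta(i,x/l),\qquad F_i(x)=\Delta_i(x)+Kl^{-2}\,U(i,x/l).$$

Dots denote derivatives in $x$. By (10), $\nu/l=2\dot\Delta_i\ge0$ and $S/l^2\le2\ddot\Delta_i+4\dot\Delta_i$. Also $K\sqrt S\le K^2+S$ and $U/l^2\le F_i/K$. So (13) and (14) give a universal $a\ge1$ such that, for $i<K$,

$$F_{i+1}-F_i\le a\big\{3\dot\Delta_i+\ddot\Delta_i+F_i/K+(K+x)^2/l^2\big\}. \tag{18}$$

Suppose $(1+3a)K\le l$. Define

$$x_i=K+3a(K-i),\qquad \Psi_i=\int_0^{x_i}(x_i-x)^2F_i(x)\,dx .$$

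Write $y=x_{i+1}-x$ and integrate by parts over $[0,x_{i+1}]$. Since $\Delta_i(0)\ge0$ and $\dot\Delta_i(0)\ge0$, the boundary terms are non-positive. Hence

$$\int y^2\dot\Delta_i\le\int2y\,\Delta_i,\qquad\int y^2\ddot\Delta_i\le\int2\Delta_i .$$

Now $0\le\Delta_i\le F_i$ and $y^2+6ay+2a\le(y+3a)^2=(x_i-x)^2$. Multiplying (18) by $y^2$ and integrating therefore yields

$$\Psi_{i+1}\le(1+a/K)\Psi_i+CK^5/l^2 .$$

By Lemma 6, $F_0\le CK^3/l^2$ on $[0,x_0]$, so $\Psi_0\le CK^6/l^2$. After $K$ steps, $\Psi_K\le CK^6/l^2$. Since $\Delta_K$ is non-decreasing, $\Psi_K\ge\Delta(K,0)K^3/3$. Thus

$$\Delta(K,0)\le CK^3/l^2. \tag{19}$$

*Step 2: from entropy to Fisher information.* Put $d_i=\Delta(i+1,0)-\Delta(i,0)$. By (11), $d_i$ is the mean relative entropy of the conditional law of $W_{i+1}$ with respect to the standard normal law. Among laws with a given mean and variance, the normal law minimises this relative entropy. So, with all quantities taken at $(i,0)$,

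$$2d_i\ge\frac{\nu}{n}+E\,E_v\{v'Av-1-\log v'Av\}\ge\frac\nu n+c\,E\,E_v\min(1,Q^2), \tag{20}$$

where $Q=v'(A-P)v$ and $v$ is uniform on the unit sphere of the range of $P$.

We have

$$E_vQ^2=\frac{n^2(s-1)^2+2\eta^2}{n(n+2)}.$$

Also $E_vQ^4\le C(E_vQ^2)^2$, by F5 for a normal vector and homogeneity. The Paley–Zygmund inequality then gives $E_v\min(1,Q^2)\ge c\min(1,E_vQ^2)$. Comparing (20) with (12), we obtain for $i\le l/2$

$$\iota(i,0)-1\le C(d_i+l^{-2}),\qquad \nu(i,0)\le2l\,d_i. \tag{21}$$

The $d_i$ are non-negative. They are also non-decreasing, by (11), exchangeability and the fact that conditioning reduces entropy. Taking $K=2k$ in (19),

$$d_{k-1}\le d_k\le\Delta(2k,0)/k\le Ck^2/l^2 .$$

Substituting in (21) and (17) proves both bounds. $\blacksquare$

**Proof of Theorem 3:** (a) Fix an index space with $J<\infty$. Put $\mathcal M=EW^{\otimes3}$, with slices $\mathcal M_i$, and define $\Phi_i(w)=w'\mathcal M_iw-\mathrm{tr}\mathcal M_i$. The divergence of $\Phi$ is linear, so integration by parts gives

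$$E\{(W-\mathcal L_W)'\Phi(W)\}=\|\mathcal M\|^2 .$$

The coordinates of $Z$ are independent and bounded, so $E|\Phi(W)|^2\le C\|\mathcal M\|^2$. The Cauchy–Schwarz inequality gives $J\ge c\|\mathcal M\|^2$. This also holds trivially when $J=\infty$.

Let $\Pi=OO'$ and $\gamma=EZ_1^3\ne0$. Then $\|\mathcal M\|^2=\gamma^2\sum_{i,j}\Pi_{ij}^3$. By symmetry $\mathbb E\Pi_{ij}^3=0$ for $i\ne j$, and by Jensen's inequality $\mathbb E\Pi_{ii}^3\ge(k/l)^3$. Hence $\mathbb EJ\ge ck^3/l^2$.

(b) After rescaling, $W$ has density proportional to $(1-|w|^2)^{(l-k)/2}$ on the unit ball. For $k=l$ this density jumps at the boundary. For $l-k\in\{1,2\}$ its information is at least a multiple of $\int_0^{1/2}y^{(l-k)/2-2}dy=\infty$. $\blacksquare$

**Proof of the Corollary:** By Theorem 2 and Markov's inequality, $J\le\varepsilon$ outside a set of probability at most $Ck^3/(\varepsilon l^2)$. Likewise $J+N\le\varepsilon/2$ outside a set of probability at most $Ck^2/(\varepsilon l)$. Part (a) now follows from the trace bounds in Theorem 1.

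For (b), with $r$ as in the proof of Theorem 1,

$$\Sigma^{1/2}(\delta-b_{LS})=E\{r\,G(B'\mathbf X)\}.$$

Since $Er=0$ and $E|r|^2=J+N$, the Cauchy–Schwarz inequality completes the proof. $\blacksquare$
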